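# Seq-Hier-Prox: a Sharp Threshold between Contraction and Intractability on Strongly Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

LassoFlexNet selects features with a sequential proximal step: it soft-thresholds the skip weights and then clips the first layer to fit them. We determine when this step is reliable on strongly convex losses, with the penalty and all other parameters held fixed. For hierarchy multiplier $M$ and first-layer width $K$, the critical condition number is
$$\kappa_\star=\frac{\sqrt{1+KM^2}+1}{\sqrt{1+KM^2}-1}.$$
Below $\kappa_\star$, the method converges linearly for small step sizes. For every $\kappa>\kappa_\star$, it can fail to converge on two-feature least squares, even with exponential moving averages. Computing its fixed points is then PPAD-complete for least squares, and predicting which features it eventually keeps after pre-training is PSPACE-hard. For general smooth losses with $d$ features, every randomized algorithm needs $e^{\Omega(d)}$ queries in the worst case to reach relative residual $c\min\{1,\kappa-\kappa_\star\}$. This accuracy is tight up to a factor independent of $d$ and $\kappa$.

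## 1 Introduction

LassoNet [2] lets a feature enter a neural network only to the extent that it has a linear skip weight: $|W_{jk}|\le M|\beta_j|$. Its Hier-Prox operator enforces this constraint by moving $\beta$ and $W$ jointly. Lui, Chi, Basu and Cao [1] observe that the joint operator is discontinuous and can wash out the information in $\beta$. Their LassoFlexNet therefore uses Seq-Hier-Prox, which updates $\beta$ first and makes $W$ follow.

The new optimizer is presented as ensuring stable convergence. However, the convergence theorems of [1] concern the joint operator and a convex relaxation, and do not cover the sequential step. We show how far a guarantee in terms of conditioning can go. Our contributions, all for strongly convex losses and a fixed penalty, are:

1. **Exact Stability Threshold.** With small steps, Seq-Hier-Prox is a contraction when $\kappa<\kappa_\star$. For every larger $\kappa$, a two-feature example defeats almost every initialization and step size (Theorems 1 and 2). For $M=10$ and $K=64$, the threshold is about $1.025$.
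2. **Lower Bounds for Every Solver.** Above the threshold, approximate fixed points require exponentially many queries in the worst case, and are PPAD-complete to compute for least squares (Theorems 3 and 4).
3. **Unpredictable Feature Selection.** Above the threshold, the method without averaging can simulate any polynomial-space computation on a least-squares problem, starting from the exact pre-trained solution (Theorem 5).

## 2 Related Work

**Quasi-Variational Inequalities.** Fixed points of Seq-Hier-Prox solve a variational inequality whose constraint set moves with the solution. Nesterov and Scrimali [3] solve such problems when the Lipschitz constant of the motion is below $1/\kappa$. For translated sets and gradient operators, Wachsmuth [4] obtains uniqueness below $2\sqrt\kappa/(\kappa+1)$. Both bounds are at most $1$, whereas here the constant is $M\sqrt K$, typically far larger. Our exact condition is $M\sqrt K<2\sqrt\kappa/(\kappa-1)$.

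**Hardness with Coupled Constraints.** Following Daskalakis, Skoulakis and Zampetakis [5], Bernasconi et al. [6] prove PPAD-hardness for monotone quasi-variational inequalities with linear constraints; see also [7]. This is the closest earlier work. We borrow their coupling $\langle x-x',G(x')\rangle$ and their use of polymatrix games [8]. They design constraints that force $x'$ to imitate $x$. Our constraint is prescribed, so imitation must come from a single strongly convex loss, whose condition number we make optimal.

**Query Complexity.** Our query bound adapts the path construction of Hirsch, Papadimitriou and Vavasis [9] and its Euclidean version by Rubinstein [10]. The path is hidden by random vectors, as in [11]. Smooth Brouwer instances were recently used for nonconvex-nonconcave min-max problems [12]. We need second derivatives bounded independently of the dimension, and give a self-contained construction.

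**Optimizers as Computers.** Online gradient descent can simulate polynomial-space computation when the loss changes between steps [13]. Our simulation uses exact gradients of one quadratic. Its ring oscillator and latches are textbook circuit designs.

## 3 Design Principles for Hard Instances

On the edge $W_{jk}=M\beta_j$ of the feasible set, moving $\beta$ drags $W$ along. The sequential step ignores this effect and follows only the partial gradient $\nabla_\beta f$. Restricted to the edge, that field need not be the gradient of anything. Every hard loss below has the form
$$f=\underbrace{\text{a separable quadratic}}_{\text{holds }W\text{ on the edge}}+\underbrace{\text{a small coupling}}_{\text{prescribes the motion of }\beta}.$$
The first term has a constant $\beta$-gradient along the edge, which is possible at condition number $\kappa_\star$. An arbitrarily weak second term then controls the dynamics.

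## 4 Optimization

Let $y=(\beta,W)\in\mathbb R^d\times\mathbb R^{d\times K}$, with feature blocks $y_j=(\beta_j,W_{j\cdot})$, and let $|\cdot|$ be the Euclidean norm. As in the convergence analysis of [1], all other parameters are frozen. The loss $f$ is $\mu$-strongly convex and $L$-smooth, with condition number $L/\mu$, and the penalty is $\lambda>0$. Put
$$m=M\sqrt K,\qquad \nu=\sqrt{1+m^2},\qquad \kappa_\star=\frac{\nu+1}{\nu-1}.$$

**The Sequential Step.** Let $\mathcal S$ denote soft-thresholding. Define $P(b,U)=(\beta,W)$ and the update $\mathcal T$ by
$$\beta=\mathcal S_{\eta\lambda}(b),\qquad W_{jk}=\operatorname{median}\{-M|\beta_j|,\,U_{jk},\,M|\beta_j|\},\qquad \mathcal T(y)=P(y-\eta\nabla f(y)).\tag{1}$$
This is the operator derived in Section 5 of [1] and in its appendix proposition on sequential optimization, with no additional penalty on $W$. The pseudocode there uses a slightly different clipping level, which Remark D.3 discusses. We model exponential moving averages (EMA) with weight $\alpha\in[0,1)$ by
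$$y_t=P(z_t),\qquad z_{t+1}=\alpha z_t+(1-\alpha)\big(y_t-\eta\nabla f(y_t)\big).\tag{2}$$

**Equilibria.** For feasible $y$, let $\mathcal N(y)$ be the product of $\lambda\,\partial\|\beta\|_1$ with the normal cone at $W$ of the box $\{|W_{jk}|\le M|\beta_j|\}$. Then $y=P(z)$ exactly when $z-y\in\eta\mathcal N(y)$. The fixed points are therefore the solutions of $0\in\nabla f(y)+\mathcal N(y)$, which we call *equilibria*. They do not depend on $\eta$ or $\alpha$, and per-coordinate step sizes leave them unchanged.

A feasible $y$ is an *$\varepsilon$-equilibrium* if some $e\in\nabla f(y)+\mathcal N(y)$ has $|e|\le\varepsilon|\nabla f(0)|$. For $\eta\le1/L$, the point $y^+=\mathcal T(y)$ has the residual
$$e=(y-y^+)/\eta+\nabla f(y^+)-\nabla f(y),\qquad |e|\le|y-y^+|/\eta.\tag{3}$$
Thus a short step certifies an approximate equilibrium. Since $P$ shrinks every coordinate, we also have
$$|\mathcal T(y)|\le(1-\eta\mu)|y|+\eta|\nabla f(0)|.\tag{4}$$

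**Least Squares.** Up to scaling, every strongly convex quadratic is the squared loss of a LassoFlexNet with frozen, batch-normalized embeddings and a linear head (Lemma B.1). We call these *least-squares losses*.

## 5 Theoretical Analysis of Lasso-First Training

**(1) Convergence below the Threshold.** Set $\gamma=\frac12\big(L+\mu-\nu(L-\mu)\big)$. It is positive exactly when $L/\mu<\kappa_\star$.

**Theorem 1 (Contraction; App. A).** *Let $\kappa=L/\mu$.*

*(a) If $\kappa<\kappa_\star$, there is a unique equilibrium $y^\star$. For $0<\eta\le\gamma/(2\nu L^2)$ and $z^\star=y^\star-\eta\nabla f(y^\star)$, iteration (2) satisfies*
$$|y_t-y^\star|\le\nu\big(1-(1-\alpha)\eta\gamma/3\big)^t|z_0-z^\star|.$$
*Gradient errors of expected norm at most $\sigma$ add at most $3\nu\sigma/\gamma$ to this bound in expectation.*

*(b) For any $\kappa$ and any $\varepsilon\in(0,1)$ with $\varepsilon\ge2(\nu-1)(\kappa-\kappa_\star)$, an $\varepsilon$-equilibrium can be found with $O(\nu\kappa^2\varepsilon^{-2}\log(2\nu/\varepsilon))$ gradients.*

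For the remaining theorems, fix $M>0$, $K\ge1$ and **any** $\kappa>\kappa_\star$. All losses have condition number at most $\kappa$, and gradients are exact.

**(2) Failure of Averaging.**

**Theorem 2 (Two Features; App. C).** *For every $\lambda>0$ there are a two-feature least-squares loss with a unique equilibrium $y^\star$ and a constant $c>0$ with the following property. For every $\alpha\in[0,1)$, almost every $z_0$, and all but countably many $\eta>0$, the iterates (2) do not converge, and $\limsup_t|y_t-y^\star|\ge c$.*

**(3) Lower Bounds for Every Solver.** A query returns the value and all derivatives of $f$ at a point.

**Theorem 3 (Exponentially Many Queries; App. D).** *There is $c=c(M,K,\lambda)>0$ such that the following holds for $\varepsilon=c\min\{1,\kappa-\kappa_\star\}$ and all large $d$. For every randomized algorithm making at most $e^{d/2000}$ queries, there is a smooth loss on which it outputs an $\varepsilon$-equilibrium with probability at most $e^{-d/2000}$.*

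This covers Adam, momentum, EMA and pre-training. Theorem 1(b) matches the accuracy up to a factor depending only on $M,K,\lambda$; for $\varepsilon\ge1$, the origin is already an $\varepsilon$-equilibrium.

Joint Hier-Prox has no such barrier. Run it from the origin with $\eta=1/(2L)$ and sum the deterministic descent lemma of [1]. Within $\lceil4\kappa/\varepsilon^2\rceil$ iterations, it takes a step with $|y-y^+|/\eta\le\varepsilon|\nabla f(0)|$. By (3), the sequential method can need exponentially many iterations to pass the same stopping test.

**Theorem 4 (Explicit Instances; App. B).** *For fixed rational $M$ and $\lambda$, computing an $\varepsilon$-equilibrium of a rational least-squares loss is PPAD-complete. It is already hard for $\varepsilon=c/\sqrt d$, where $c=c(M,K,\lambda,\kappa)>0$.*

**(4) Feature Selection after Pre-Training.** In [1], proximal training starts from a model trained without the penalty. Even a perfect starting model does not make the outcome predictable.

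**Theorem 5 (Predicting the Support; App. E).** *Let $M$ be rational. Consider inputs consisting of a rational penalty $\lambda$, a feature $j$, and a rational least-squares loss whose unconstrained minimizer $y^\circ$ satisfies the hierarchy constraint. Run $y_{t+1}=\mathcal T(y_t)$ from $y_0=y^\circ$. It is PSPACE-hard to distinguish "$\beta_j=0$ at all large times" from "$\beta_j\ne0$ at all large times". This holds even when the answer is the same for every $\eta\in(0,1/L]$.*

**Remark.** These are worst-case statements about a fixed penalty and frozen embeddings. They do not contradict the benchmark results of [1], which use a penalty path and early stopping.

## 6 Conclusion

The sequential step removes the discontinuity of Hier-Prox, but it gives up descent. On strongly convex losses, contraction replaces descent up to $\kappa_\star$. Beyond that value, no optimizer with the same fixed points is query-efficient in the worst case. A wider guarantee must either use more about the loss than its conditioning or change the fixed points.

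## A Appendix: Seq-Hier-Prox Contracts below the Threshold

**Step 1: An adapted norm.** Define
$$\|y\|_*^2=\sum_j\Big(\beta_j^2+\sum_k\max\{W_{jk}^2,M^2\beta_j^2\}\Big),\qquad\text{so that}\quad |y|\le\|y\|_*\le\nu|y|.$$
Soft-thresholding is $1$-Lipschitz, and a median changes by at most the largest change in its arguments. Differences of outputs of $P$ therefore satisfy $|\Delta\beta_j|\le|\Delta b_j|$ and $|\Delta W_{jk}|\le\max\{|\Delta U_{jk}|,M|\Delta b_j|\}$. Hence $P$ is nonexpansive in $\|\cdot\|_*$.

**Step 2: An angle bound.** Choosing one term in each maximum writes $\|y\|_*^2=\max_D y^\top Dy$, over finitely many diagonal matrices $0\preceq D\preceq\nu^2I$. Let $\zeta=Dy$ for a maximizer $D$. We claim that
$$\langle\zeta,y'\rangle\le\|y\|_*\|y'\|_*\ \text{ for all }y',\qquad|\zeta|\le\nu\|y\|_*,\qquad|\zeta|\,|y|\le\nu\|y\|_*^2.\tag{5}$$
The first two bounds follow from Cauchy–Schwarz and $D\preceq\nu^2I$.

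For the third, consider one block $y_j=(b,w)$. Let $S$ be the set of indices where $D$ chooses $M^2b^2$. Then $\zeta_j$ has entries $(1+|S|M^2)b$, zero on $S$, and $w_k$ off $S$. Consequently
$$|\nu^2y_j-\zeta_j|^2-m^2\nu^2|y_j|^2=\big((K-|S|)^2M^4-m^2\nu^2\big)b^2+\nu^2|w_S|^2-m^2|w_{S^c}|^2\le0,$$
because $(K-|S|)M^2\le\nu^2$ and $|w_S|^2\le|S|M^2b^2$. Summing and expanding gives $\nu^2|y|^2+|\zeta|^2\le2\nu^2\|y\|_*^2$. The left side is at least $2\nu|\zeta||y|$, which proves (5).

**Step 3: The gradient step contracts.** The map $\nabla f-\frac{L+\mu}2\mathrm{id}$ is $\frac{L-\mu}2$-Lipschitz. So for two points with difference $w$, the gradient difference is $Hw$ for some $H=\frac{L+\mu}2I+E$ with $\|E\|_{\rm op}\le\frac{L-\mu}2$. Put $w'=w-\eta Hw$ and take $\zeta$ at $w'$. By (5), $\langle\zeta,Hw'\rangle\ge\gamma\|w'\|_*^2$, and so
$$\|w'\|_*^2=\langle\zeta,w\rangle-\eta\langle\zeta,Hw'\rangle-\eta^2\langle\zeta,H^2w\rangle\le(1+\nu\eta^2L^2)\|w'\|_*\|w\|_*-\eta\gamma\|w'\|_*^2.$$
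Since $\nu\eta L^2\le\gamma/2$ and $\eta\gamma\le1/2$, we obtain $\|w'\|_*\le(1-\eta\gamma/3)\|w\|_*$.

**Step 4: Proof of Theorem 1.** By Steps 1 and 3, the map $z_t\mapsto z_{t+1}$ contracts by the factor $1-(1-\alpha)\eta\gamma/3$. Gradient errors add at most $(1-\alpha)\eta\nu\sigma$ per step in expectation. Banach's theorem and a geometric sum give (a).

For (b), note that $\gamma=-\frac\mu2(\nu-1)(\kappa-\kappa_\star)\ge-\varepsilon\mu/4$. Adding $\varepsilon\mu|y|^2/4$ to $f$ raises $\gamma$ by $\varepsilon\mu/2$. Run (1) on this loss from the origin, with $\eta=\varepsilon\mu/(32\nu L^2)$. By (3) and contraction, its residual after $t+1$ steps is at most
$$\nu\big(1-\varepsilon^2/(384\nu\kappa^2)\big)^t|\nabla f(0)|.$$
By (4), all iterates have norm at most $|\nabla f(0)|/\mu$. Removing the added term therefore changes the residual by at most $\varepsilon|\nabla f(0)|/2$. ∎

## B Appendix: Embedding a Vector Field just above the Threshold

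Unless stated otherwise, constants $c,C$ depend only on $M,K,\lambda$.

### B.1 Quadratics are LassoFlexNet losses

With embeddings $z_j$ and a linear head after the first feature-mixing layer, the prediction is
$$\sum_j\beta_j\operatorname{mean}(z_j)+\tau\sum_k\Big\langle c_k,\sum_jW_{jk}z_j\Big\rangle.$$

**Lemma B.1.** *Let $H\succ0$. For all small $a>0$, the function $\frac a2(y-y^\circ)^\top H(y-y^\circ)$ is half the mean squared error of such a model on a finite dataset, with every embedding channel of mean $0$ and variance $1$.*

*Proof.* Take a finite uniform sample space carrying a centered vector $\psi=(\psi_{jk})_{j\le d,\,0\le k\le K}$ with covariance $aH$, and an independent uniform sign $\varsigma$. Put $\xi_{jk}=\psi_{jk}$ for $k\ge1$ and $\xi_{j0}=(K+1)\psi_{j0}-\sum_{k\ge1}\psi_{jk}$. Let $z_j$ have the $2K+2$ channels $\xi_{jk}\pm\varsigma\sqrt{1-\operatorname{Var}\xi_{jk}}$. They are normalized, and their mean is $\psi_{j0}$.

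Let $\tau c_k$ average the $k$th pair of channels. The prediction is then $\langle y,\psi\rangle$, and we use the labels $\langle y^\circ,\psi\rangle$. Finally, give the examples distinct raw values in each column. Piecewise linear encoding with knots at these values, followed by an affine map, interpolates $z_j$. ∎

Replacing $(f,\lambda,\eta)$ by $(af,a\lambda,\eta/a)$ does not change the iterates.

### B.2 One feature as a comparator

Let $s=(1,M,\dots,M)\in\mathbb R^{K+1}$, and write $x\otimes s$ for the point with blocks $x_js$. Define
$$H_0=\begin{pmatrix}m^2&-M\mathbf 1^\top\\-M\mathbf 1&(m^2+2)I\end{pmatrix},\qquad f_0(b,w)=\tfrac12\big((b,w)-s\big)^\top H_0\big((b,w)-s\big)-\lambda b.$$
The eigenvalues of $H_0$ are $\nu^2\pm\nu$ and, with multiplicity $K-1$, $\nu^2+1$. Its condition number is therefore $\kappa_\star$. Also $H_0s=(0,\nu^2M\mathbf 1)$. In terms of the slacks $u_k=Mb-w_k$,
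$$\partial_bf_0=M\sum_ku_k-\lambda,\qquad\partial_{w_k}f_0=\nu^2M(b-1)-(\nu^2+1)u_k.\tag{6}$$

**Lemma B.2.** *Suppose $0\in\nabla f_0(b,w)+\varphi+\mathcal N(b,w)$, where $\varphi=(\varphi_0,\dots,\varphi_K)$. Then $|(b,w)-xs|\le C|\varphi|$ for some $x\in\arg\min_{x'\in[0,1]}\varphi_0x'$.*

*Proof.* By (6), $M\sum_ku_k+\varphi_0=\lambda(1-\xi)$ for some $\xi\in\partial|b|$. Moreover, $u_k$ is the projection of
$$\hat u_k=\frac{\nu^2M(b-1)+\varphi_k}{\nu^2+1}$$
onto the interval with endpoints $0$ and $2Mb$.

*Case $b=0$.* Here $w=0$ and $\varphi_0\ge0$. Take $x=0$.

*Case $b<0$.* Here $\varphi_0=2\lambda+M\|u\|_1>0$, so $\|u\|_1\le|\varphi|/M$. Either $u_1=2Mb$, or $\hat u_1\ge u_1$ and hence $1-b\le C|\varphi|$. In both cases $|b|\le C|\varphi|$. Take $x=0$.

*Case $b>0$.* Here $\varphi_0=-M\|u\|_1\le0$. Either $u_1=2Mb$ or $\hat u_1\le u_1$, and both give $b\le1+C|\varphi|$. If $\varphi_0=0$, take $x=\min\{b,1\}$. Otherwise some $u_k>0$, so $\hat u_k>0$ and $b\ge1-C|\varphi|$. Take $x=1$. ∎

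### B.3 Coupling the comparators

Consider
$$f(y)=\sum_jf_0(y_j)+\delta h(y).\tag{7}$$
If $\nabla h$ is $\Lambda$-Lipschitz, the curvature of $f$ lies between $\nu^2-\nu-\delta\Lambda$ and $\nu^2+\nu+\delta\Lambda$. Its condition number is thus at most $\kappa$ whenever
$$\delta\Lambda\le\frac{\nu^2-\nu}{\kappa_\star+2}\min\{1,\kappa-\kappa_\star\}.\tag{8}$$
In the next lemma, $\|y\|$ is either $\max_j|y_j|$ or $|y|/\sqrt d$, and likewise on $\mathbb R^d$.

**Lemma B.3.** *Suppose that $\nabla h$ is $\Lambda$-Lipschitz in $\|\cdot\|$, and that $\|\nabla h(x\otimes s)\|\le\Lambda$ and $\nabla_\beta h(x\otimes s)=G(x)$ on $[0,1]^d$. For each $r>0$ there is $\delta_0(r,\Lambda,M,K)>0$ with the following property. If $0<\delta\le\delta_0$ and $e\in\nabla f(y)+\mathcal N(y)$ has $\|e\|\le r\delta/2$, then $\tilde G=\nabla_\beta h(y)-e_\beta/\delta$ and some $x$ satisfy*
$$x\in\arg\min_{[0,1]^d}\langle\tilde G,\cdot\rangle,\qquad\|\tilde G-G(x)\|\le r,\qquad\|y-x\otimes s\|\le r.$$

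*Proof.* Apply Lemma B.2 to each block of $\varphi=\delta\nabla h(y)-e$. This gives a minimizer $x$ for which $\Delta=\|y-x\otimes s\|$ satisfies $\Delta\le C\delta(\Lambda+\Lambda\Delta+r)$. For $C\delta\Lambda\le1/2$ we get $\Delta\le2C\delta(\Lambda+r)$. Finally, $\|\tilde G-G(x)\|\le\Lambda\Delta+r/2$. ∎

For bounded $\Lambda$ and $\delta$ we have $|\nabla f(0)|\le C\sqrt d$, so an $\varepsilon$-equilibrium has $|e|\le C\varepsilon\sqrt d$. From now on, $v_j=W_{j1}/M$. For an affine field $G$ we use the quadratic coupling
$$h(y)=\langle\beta-v,G(v)\rangle,\qquad\nabla_\beta h=G(v).\tag{9}$$

### B.4 Proof of Theorem 4

**Hardness.** By [8, Theorem 1], for some constant $\varepsilon_0>0$ it is PPAD-hard to find an $\varepsilon_0$-approximate Nash equilibrium of a polymatrix game with degree three, two actions per player and payoffs in $[0,1]$.

Let $x_j$ be the probability that player $j$ chooses action $1$. Let $G_j(x)$ be the payoff of action $0$ minus that of action $1$. This field is affine, with bounded coefficients and at most three nonzeros in each row and column. So (9) satisfies the hypotheses of Lemma B.3 in both norms, with $\Lambda$ independent of $d$.

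Choose a small constant $r$, and then a rational constant $\delta\le\delta_0$ satisfying (8). For small $c$, a $(c/\sqrt d)$-equilibrium has $\max_j|e_j|\le r\delta/2$. At the point $x$ of Lemma B.3, every player has regret at most $r$. Clipping $\beta$ to $[0,1]^d$ gives a point within $r$ of $x$ in every coordinate. Its regrets are $O(r)$, hence at most $\varepsilon_0$.

**Membership.** Finding an exact fixed point of a self-map of a rational box is in PPAD when the map is given by a circuit of additions, maxima and multiplications by rational constants [14]. Apply this to $\mathcal T$, with rational $\eta\le1/L$, followed by clipping to a cube of radius at least $|\nabla f(0)|/\mu$. Clipping does not increase the norm. By (4), a fixed point has $|y|\le|\nabla f(0)|/\mu$, and then $|\mathcal T(y)|$ obeys the same bound. The clipping is therefore inactive, and $y$ is an equilibrium. ∎

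## C Appendix: Two Features Defeat Averaging

Use (7) and (9), with $\delta$ small and
$$G(x)=A\big(x-\tfrac12\mathbf 1\big),\qquad A=\begin{pmatrix}-1&2\\-2&-1\end{pmatrix}.$$

**Step 1: The equilibrium is unique.** At $y^\star=\frac12\mathbf 1\otimes s$ we have $\partial_{\beta_j}f=-\lambda$ and $\partial_{W_{jk}}f=-\nu^2M/2$, so $y^\star$ is an equilibrium.

Given any equilibrium, apply Lemma B.3 in the maximum norm with $r=1/8$, and put $p=x-\frac12\mathbf 1$. Since $A$ commutes with quarter turns, we may assume $p_1=\|p\|_\infty$ when bounding $p$. If $p_1>1/8$, then $\tilde G_2<0$. This forces $p_2=1/2$, and hence $p_1=1/2$. But then $\tilde G_1>0$, which forces $p_1=-1/2$, a contradiction.

Thus $\|p\|_\infty\le1/8$. Since $x$ is interior, $G(v)=\tilde G=0$ and $v=\frac12\mathbf 1$. Also $\beta_j\ge1/4$, so the case $b>0$ of Lemma B.2 shows that all slacks vanish. Hence $y=y^\star$.

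**Step 2: A run that stays near $y^\star$ must hit it.** Choose a ball around $y^\star$ on which all coordinates are positive and
$$M(\partial_{\beta_j}f+\lambda)-\partial_{W_{jk}}f\ge c'>0\quad\text{for all }j,k.$$
Suppose that $y_t$ eventually stays in this ball, and put $\eta'=(1-\alpha)\eta$. The $\beta$-part of $z_t$ is then $\beta_t+\eta\lambda\mathbf 1$, so (2) gives $\beta_{t+1}=\beta_t-\eta'(\nabla_\beta f(y_t)+\lambda\mathbf 1)$.

Let $\bar u_t$ be $M\beta_{t,j}$ minus the $W_{jk}$-entry of $z_t$. Then $W_{t,jk}=M\beta_{t,j}-(\bar u_t)_+$, and
$$\bar u_{t+1}\le\alpha\bar u_t+(1-\alpha)(\bar u_t)_+-\eta'c'.$$
So $\bar u_t$ becomes nonpositive and stays so. Eventually $y_t=\beta_t\otimes s$, and
$$\beta_{t+1}-\tfrac12\mathbf 1=(I-\eta'\delta A)\big(\beta_t-\tfrac12\mathbf 1\big).$$
This matrix multiplies every length by more than $1+\eta'\delta$. Boundedness forces $y_t=y^\star$ for some $t$.

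**Step 3: Hitting is exceptional.** Fix $\alpha$ and $z_0$, and let $b$ be the $\beta_1$-entry of $z_0$. Fix also $t$ and the linear branches of $P$ used up to time $t$; there are countably many such choices. Along these branches, $\beta_{t,1}$ is a polynomial in $\eta$. Its value at $\eta=0$ is $0$ or $\alpha^ib$ for some integer $i\ge0$.

Outside a countable set of values of $b$, this value is never $1/2$. Each polynomial then equals $1/2$ at only finitely many $\eta$. For all remaining $\eta$, Step 2 shows that the run leaves the ball infinitely often. Any limit of (2) would be an equilibrium, so Step 1 rules out convergence. ∎

## D Appendix: Approximate Equilibria Need Exponentially Many Queries

In this appendix $\langle a,b\rangle=d^{-1}\sum_ja_jb_j$, and $\|\cdot\|$ is the associated norm. Call $a_1,\dots,a_{T+1}\in\{\pm1\}^d$ *good* if $|\langle a_i,a_j\rangle|\le1/20$ for $i\ne j$. For a good sequence and any coefficient vector $c$ with at most six nonzero entries,
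$$\tfrac34|c|^2\le\Big\|\sum_ic_ia_i\Big\|^2\le\tfrac54|c|^2.\tag{10}$$

### D.1 Phase 1: A long smooth path

Consider the polygonal path that at integer time $i$ is at $i\mathbf e_1$ for $i\le1$, and at the basis vector $\mathbf e_i$ for $i\ge1$. Convolve it with a fixed smooth even probability density supported in $[-\frac14,\frac14]$, and call the result $c(t)$. For a good sequence, put $q(t)=\sum_ic_i(t)a_i$ on $[-3,T]$.

For $t\le3/4$ we have $q(t)=ta_1$. For $t\ge5/4$, $c(t)$ is a probability vector on the at most three indices with $|i-t|<5/4$, and $c(t+1)$ is its shift. The entries of $q$ and of its first three derivatives are bounded by an absolute constant.

**Lemma D.1.** *For an absolute $c_0>0$, we have $\|q(t)-q(t')\|\ge c_0\min\{1,|t-t'|\}$. Moreover, $\|(1-\theta)q(t)+\theta q'(t)\|\ge c_0$ for $t\ge\frac12$ and $\theta\in[0,1]$.*

*Proof.* By (10), it suffices to treat $c$. Since $\sum_iic_i(t)=t$, the curve $c$ is injective and $c'\ne0$. For $|t-t'|\le8$, the first bound follows from compactness up to shifts. For $|t-t'|>8$, the supports are disjoint and the later vector has squared norm at least $1/3$.

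The sum $\sum_ic_i(t)$ is nondecreasing, and is at least $1/2$ for $t\ge1/2$. So $(1-\theta)c+\theta c'$ has positive coordinate sum when $\theta<1$, and equals $c'\ne0$ when $\theta=1$. Compactness up to shifts gives the second bound. ∎

Fix a small absolute constant $r_0\le\min\{c_0/10,1/32\}$. For any $X$, the parameters with $\|X-q(t)\|\le4r_0$ span an interval of length at most $8r_0/c_0$. On this interval, the second derivative of $\frac12\|X-q(t)\|^2$ is
$$\|q'\|^2-\langle X-q,q''\rangle\ge c_0^2/2.$$
So every $X$ within $4r_0$ of the curve has a unique nearest parameter $t(X)$. When this parameter is interior, it solves $\langle X-q(t),q'(t)\rangle=0$. By the implicit function theorem, it is then smooth in $X$, with first and second derivatives bounded in operator norm by absolute constants.

### D.2 Phase 2: A field that is small only at the end of the path

Choose smooth cutoffs with monotone transitions of fixed shape:

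- $\omega=1$ on $[-1,T-2]$, and $\omega=0$ outside $(-2,T-1)$;
- $\sigma=1$ on $[0,r_0]$, and $\sigma=-1$ on $[2r_0,\infty)$;
- $\chi=1$ on $[0,2r_0]$, and $\chi=0$ on $[3r_0,\infty)$.

Within $4r_0$ of the curve, write $t=t(X)$, $n=X-q(t)$ and $\rho=\|n\|$, and set
$$g_T(X)=\omega(t)\chi(\rho)\big(q(t)+\sigma(\rho)q'(t)\big).$$
Set $g_T=0$ elsewhere, and let $F(X)=X-g_T(X)$. The map $g_T$ is smooth, because the cutoffs are constant near $\rho=0$ and make it vanish near the ends and boundary of the tube. Its first two derivatives have absolute bounds, and its values lie in $[-B,B]^d$ for an absolute $B$.

**Lemma D.2.** *(a) If $\|F(X)\|<r_0$, then $X$ is within $3r_0$ of $q([T-2,T])$.*

*(b) Let $0\le k\le T-4$. Suppose that $\|X\|>2$, or that $\langle X,a_i\rangle<1/8$ for all $i>k$. Then $X$ is farther than $4r_0$ from $q([k+2,T])$, and $g_T=g_{k+4}$ near $X$.*

*Proof.* (a) If $X$ is at distance at least $3r_0$ from the curve, then $\|F(X)\|=\|X-q(0)\|\ge3r_0$. If it is closer and $t\le-2$, then $\|F(X)\|=\|X\|\ge2-3r_0$. It remains to consider $\rho<3r_0$ and $-2<t\le T-2$, where $n\perp q'$.

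- If $t\le1/2$, then $F-n$ is parallel to $q'=a_1$, so $\|F\|\ge\rho$. When $\rho<r_0$, its coefficient is $(1-\omega)t-\omega\le-1$, so $\|F\|\ge1$.
- If $t\ge1/2$ and $\rho\le2r_0$, then $F=n-\sigma q'$. Either $\rho\ge r_0$ or $\sigma=1$, so $\|F\|\ge r_0$.
- If $t\ge1/2$ and $\rho\ge2r_0$, then $F=n+(1-\chi)q+\chi q'$. Lemma D.1 gives $\|F\|\ge c_0-3r_0\ge r_0$.

(b) For $t\ge k+2$, the point $q(t)$ is a convex combination of vectors $a_i$ with $i>k$, and $\frac14\le\|q(t)\|^2\le1$. If $\|X-q(t)\|\le4r_0$, then $\|X\|\le2$ and $\langle X,q(t)\rangle\ge1/8$, contrary to the hypothesis. So only parameters $t<k+2$ contribute near $X$, and there the two definitions agree. ∎

### D.3 Phase 3: Proof of Theorem 3

**Step 1: The loss.** Put $u=\beta-v$ and $X(y)=B(2v-\mathbf 1)$. Use (7) with
$$h(y)=d\left(\langle u,X(y)\rangle-\frac{\langle u,g_T(X(y))\rangle}{\sqrt{1+\|u\|^2}}\right).$$
The Euclidean gradient of $h$ is the gradient of the bracket in the normalized inner product. Both $g_T$ and $u\mapsto u/\sqrt{1+\|u\|^2}$ are bounded together with their first two derivatives. Lemma B.3 therefore applies with $G(x)=F(B(2x-\mathbf 1))$ and with $\Lambda$ independent of $d$ and $T$.

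Fix $r<r_0\min\{1,M/(2B)\}$. Take $\delta$, and then $\varepsilon$, to be small constant multiples of $\min\{1,\kappa-\kappa_\star\}$. Then (8) holds, and Lemma B.3 applies to every $\varepsilon$-equilibrium $y$.

The resulting point $X=B(2x-\mathbf 1)$ minimizes $\langle\tilde G,\cdot\rangle$ over $[-B,B]^d$. Comparing it with $g_T(X)$ gives $\langle\tilde G,F(X)\rangle\le0$, and hence $\|F(X)\|\le\|\tilde G-F(X)\|\le r$. Also $\|X(y)-X\|\le2Br/M<r_0$. By Lemma D.2(a),
$$X(y)\text{ is within }4r_0\text{ of }q([T-2,T]).\tag{11}$$

**Step 2: Each query reveals at most five vectors.** Let $J=\lfloor e^{d/2000}\rfloor$ and $T=5J+4$. Draw the $a_i$ independently and uniformly. By Hoeffding's inequality, the sequence fails to be good with probability at most $(T+1)^2e^{-d/800}$, which is at most $1/2$ for large $d$.

Consider a surrogate run in which query $\ell$ is answered using $g_{5\ell-1}$ in place of $g_T$. If $a_1,\dots,a_{5\ell}$ is not good, give a fixed answer instead. Regard the output as query $J+1$, and let $X_\ell$ be the value of $X(\cdot)$ at query $\ell$.

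Then $X_\ell$ is independent of each $a_i$ with $i>5(\ell-1)$. For each such pair, the event that $\|X_\ell\|\le2$ and $\langle X_\ell,a_i\rangle\ge1/8$ has probability at most $e^{-d/512}$.

Suppose that the sequence is good and none of these events occurs. By Lemma D.2(b) and induction, the true run equals the surrogate run. The same lemma with $k=5J$ shows that the output violates (11). The success probability, conditional on goodness, is therefore at most
$$2(J+1)(T+1)e^{-d/512}\le e^{-d/2000}$$
for large $d$. The same bound holds for some fixed good sequence. ∎

**Remark D.3 (The printed pseudocode).** Algorithm 2 of [1], with threshold $\eta\lambda$, updates $\beta$ as in (1) but clips row $j$ at a level $\ell_j$ found by sorting. Either $\ell_j=0$ and $|\beta_j|\le\eta\lambda$, or
$$\ell_j=M(|\beta_j|-\eta\lambda)+M^2\sum_k(|U_{jk}|-\ell_j)_+.$$
At a fixed point $y$, each summand equals $\eta|\partial_{W_{jk}}f(y)|$. Move the clipped entries to the boundary of the box of radius $M|\beta_j|$, and project the others onto this box. This gives $y'$ with $-\nabla f(y)\in\mathcal N(y')$ and $|y'-y|\le C\eta(\sqrt d+|\nabla f(y)|)$.

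Bound (4) still holds, and $|\nabla f(0)|=\Theta(\sqrt d)$ on our instances. So $y'$ is a $C\eta$-equilibrium. The exponential lower bound thus also applies to fixed points of the printed version, for all $\eta$ below a constant independent of $d$.

## E Appendix: Predicting the Selected Features Is PSPACE-Hard

### E.1 Phase 1: Features as NOR gates

Take a directed network of $d$ gates, each with one, two or three inputs. Mark each gate $0$ or $1$, so that every gate marked $0$ has an input marked $1$. Put $x_j^\circ=2$ for mark $0$ and $x_j^\circ=30$ for mark $1$. With $\Gamma=10^6$, define
$$D_j=x_j^\circ+\Gamma\sum_{i\to j}x_i^\circ-1\in[2\Gamma,100\Gamma],\qquad(Ax)_j=\frac{x_j+\Gamma\sum_{i\to j}x_i}{D_j}.$$
The matrix $A$ is nonnegative, with row sums at most $1$. Let $h=\langle\beta-v,Av\rangle$ in the ordinary inner product, let $y^\circ=x^\circ\otimes s$, and set
$$f(y)=\tfrac12(y-y^\circ)^\top\big(I\otimes H_0+\lambda\nabla^2h\big)(y-y^\circ).$$
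Take $\lambda=c/d$ with a small rational $c=c(M,K,\kappa)$. By (8), the condition number is at most $\kappa$. Also $\theta=\eta\lambda\le1$ for all $\eta\le1/L$.

**Lemma E.1.** *The iterates from $y^\circ$ have the form $x\otimes s$ with $0\le x\le x^\circ$, and*
$$x_j^+=\Big(x_j+\frac{\theta}{D_j}\Big(1-x_j-\Gamma\sum_{i\to j}x_i\Big)\Big)_+.\tag{12}$$

*Proof.* We use induction on the step $t$. Put $p=A(x^\circ-x)\in[0,2]^d$. At $x\otimes s$,
$$\nabla_\beta f=-\lambda p,\qquad\partial_{W_{jk}}f=-\nu^2M(x_j^\circ-x_j)+\mathbf 1_{k=1}\lambda p_j/M.$$
Thus $\beta^+=(x-\theta(\mathbf 1-p))_+$, which is (12). In particular, $|x_j^+-x_j|\le\theta$ and $x_j^+\le\max\{x_j,1\}$. Row $j$ of $W$ is clipped to $Mx_j^+\mathbf 1$ provided that
$$x_j-x_j^++\eta\nu^2(x_j^\circ-x_j)\ge\theta p_j/M^2.\tag{13}$$

Let $c_1=\frac12\min\{1,M^2\}$. While $t\theta\le c_1$, we have $p_j\le c_1$ and $x_j-x_j^+\ge\theta/2$, so (13) holds. At all later steps $x_j^\circ-x_j\ge c_1/2$. Then (13) follows from $\lambda(1+2/M^2)\le\nu^2c_1/2$, which holds for small $c$. ∎

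Let one step last $\theta/(100\Gamma)$ units of time. Before clipping at zero, gate $j$ has velocity $\rho_j(1-x_j-\Gamma\sum_{i\to j}x_i)$, where $\rho_j=100\Gamma/D_j\in[1,50]$. Its speed never exceeds $100\Gamma$. Call a gate *off* if $x_j=0$, *on* if $x_j\ge2/\Gamma$, and *full* if $x_j\ge1/2$. Equation (12) gives two rules:

- While some input is on, the gate falls at speed at least $1$. It is off within time $31$ and stays off.
- While all inputs are off, the gate moves toward $1$ without overshooting, at speed at least $1/2$ until it is full. It is full within time $2$. If already on or full, it stays so.

At the start, gates marked $0$ fall at speed at least $15\Gamma-1$ for as long as those marked $1$ are at least $15$. Before the former are all off, the latter lose at most $200\Gamma/(15\Gamma-1)+\theta<15$. So the run reaches a state in which all gates marked $0$ are off and all gates marked $1$ are full.

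### E.2 Phase 2: A clock

Include a ring of $n=10N+1$ gates, indexed modulo $n$, in which the only input of $j$ is $j-1$. Take $N\ge1000\Gamma$. Mark $0,2,\dots,n-1$ with $1$ and the others with $0$.

**Lemma E.2.** *After the initial transient, time splits into finite ticks $k=0,1,\dots$, each lasting at least $1/(500\Gamma)$. In tick $k$, gate $2k$ turns off and gate $2k+1$ turns on. Every other ring gate stays on or stays off.*

*Proof.* Put $j=2k$. The induction hypothesis at the start of the tick is that $x_j\ge1/4$, that $j+1,j+3,\dots,j+n-2$ are off, and that $j+2,j+4,\dots,j+n-1$ are on.

Gate $j$ falls because $j-1$ is on. All other gates keep their status until the first moment at which $x_j<1/\Gamma$. By the speed bound, reaching this moment takes time at least $1/(500\Gamma)$. Gate $j+2$ is then full: either it has been full since the transient, or its input has been off for $(n-3)/2$ complete ticks, which last more than $2$.

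As long as $x_{j+2}\ge1/4$, gates $j+3,\dots,j+n-1$ keep their status. Gate $j$ is then off within a further time $1/\Gamma$ plus one step. After that, gate $j+1$ is on within $4/\Gamma$ plus one step. The total is at most $6/\Gamma$.

During this period $x_{j+1}\le300/\Gamma$. Gate $j+2$ therefore loses at most $50(30+300)\cdot6/\Gamma<1/4$, so the condition $x_{j+2}\ge1/4$ does persist. End the tick when $j$ is off and $j+1$ is on. The hypothesis now holds for $j+2$. ∎

Count ticks modulo $n$, and let $C_k$ be gate $2k$. It turns off in tick $k$ and on in tick $k+5N$. Associate the window $[4N,5N]$ with the pair $(C_0,C_{4N})$, and the window $[8N,9N]$ with the pair $(C_{4N},C_{8N})$. Both gates of a pair are off during the interior ticks of its window. Outside the window, at least one of them is on.

### E.3 Phase 3: Memory and the proof of Theorem 5

Given a clock pair $(C,C')$ and complementary data gates $(Z,\bar Z)$, a *latch* consists of
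$$S=\mathrm{NOR}(\bar Z,C,C'),\quad R=\mathrm{NOR}(Z,C,C'),\quad Q=\mathrm{NOR}(R,\bar Q),\quad\bar Q=\mathrm{NOR}(S,Q).$$
While $S$ and $R$ are off, $(Q,\bar Q)$ holds its value.

Suppose that $Z$ is on and $\bar Z$ is off throughout a window and for time $31$ afterwards. Then $R$ stays off. If the interior of the window lasts at least $93$, then $S$ turns on, $\bar Q$ turns off, and $Q$ turns on. These values of $Q$ and $\bar Q$ persist whatever $S$ does, and $S$ is off again within time $31$ after the window. The other data value is symmetric. So the latch copies its data during the window and holds it until the next one. A latch that already holds the right value is undisturbed.

Now fix a polynomial-space machine for a PSPACE-complete language, and an input. Its transition map $\Phi$ acts on polynomially many bits. We include a flag that becomes $1$ upon acceptance and then stays $1$. The map $\Phi$ and its complement have an acyclic NOR circuit of polynomial size, with depth $p$ say.

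Use two banks of latches. The circuit reads the second bank. The first bank copies the circuit's output during $[4N,5N]$, and the second bank copies the first during $[8N,9N]$. Choose $N$ polynomially large, so that $N-1$ ticks last more than $31(p+4)$. By the gate rules, each bank's data then settle before its window and remain constant for as long as required.

Mark both banks with the initial configuration, the circuit gates with their values on it, and all gates $S,R$ with $0$. The marking is admissible because $C_{4N}$ is marked $1$. Every $n$ ticks, the second bank is replaced by its image under $\Phi$.

Let $j$ be the gate $Q$ that stores the flag in the second bank. If the machine accepts, then $\beta_j\ge2/\Gamma$ at all large times. Otherwise $\beta_j=0$ at all large times. The instance is constructed in polynomial time and does not depend on $\eta$. ∎
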